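# Mean-Field Inference for Set Functions with a Dimension-Free Number of Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Özcan et al. (2025) learn set functions by solving a mean-field fixed-point equation and differentiating it implicitly. Their memory use does not grow with the number of iterations, but each iteration evaluates the set function separately for each of the $n$ items. We ask whether the number of evaluations has to grow with $n$ at all. For set functions bounded by $M$, it does not. The *global* maximum of the evidence lower bound can be estimated to within $\epsilon$, and a near-optimal product distribution can be sampled, with $e^{O(M)}\epsilon^{-O(1)}$ evaluations. No concavity is assumed, and the exponential dependence on $M$ is necessary. When the iteration is a contraction, we determine the optimal dependence on $n$ and $\epsilon$, and we estimate the implicit gradient at a cost independent of $n$.

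## 1 Introduction

In subset selection, a model receives a ground set $V$ and must predict the subset that an expert would choose. Ou et al. (2022) score subsets with a neural set function $F_\theta$ and approximate the resulting Boltzmann distribution by a product distribution. They fit it by maximizing an evidence lower bound (ELBO) through a fixed-point iteration. Özcan et al. (2025) prove that this iteration converges when the multilinear relaxation of $F_\theta$ is bounded by $1/|V|$, and they replace unrolling by implicit differentiation.

Both methods spend $2m|V|$ evaluations of $F_\theta$ per iteration, where $m$ is a Monte Carlo sample size. A factor $|V|$ looks unavoidable, since the unknown has $|V|$ coordinates and one evaluation returns one number. Indeed, we show that writing down a near-optimal product distribution takes $\Omega(|V|)$ evaluations. However, one rarely needs the vector itself. One needs its ELBO, samples from it, individual marginals, or the gradient of a loss.

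We keep the type of hypothesis used by Özcan et al., a bound on the values of the set function, and allow the bound $M$ to be arbitrary. Our contributions are as follows.

- We solve the global ELBO maximization problem, which may be nonconcave, with $e^{O(M)}\epsilon^{-O(1)}$ nonadaptive evaluations. The algorithm estimates the optimal value and samples from a near-optimal product distribution. It also estimates the KL divergence between the model and its best product approximation.
- When the iteration contracts, we estimate any bounded statistic of its fixed point with $O(\epsilon^{-2})$ evaluations. All marginals together take $O(\epsilon^{-2}\log|V|)$, the cost of a single gradient estimate. The implicit gradient also has a dimension-free cost.
- We prove that the dependence on $M$ in the first result must be exponential, and that the two fixed-point rates are optimal.

Sec. 2 reviews earlier work and Sec. 3 fixes notation. Algorithms and upper bounds appear in Sec. 4, lower bounds in Sec. 5, and open questions in Sec. 6. All proofs are in the appendix. The paper is theoretical and reports no experiments.

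## 2 Related Work

**Learning from Optimal Subset Oracles.** Our setting is that of Ou et al. (2022) and Özcan et al. (2025). Shi et al. (2026) propose to learn the relaxation itself. We keep the multilinear relaxation and study its oracle complexity.

**Estimating a Single Gradient.** The first mean-field iterate from the uniform distribution is determined by the Banzhaf values (Bian et al. 2022). Wang and Jia (2023) estimate these in $\ell_\infty$ from $O(\epsilon^{-2}\log n)$ evaluations, by sharing samples across items as in the score-function estimator (Williams 1992). We share samples in the same way. Their guarantee concerns one gradient and does not extend through the iteration by a Lipschitz argument (Sec. 3.2).

**Dimension Dependence in Black-Box Optimization.** Kim et al. (2025) prove an $O(\log n)$ iteration bound for mean-field inference on strongly log-concave continuous targets, with a gradient oracle. Yue et al. (2023) replace the dimension in zeroth-order optimization by quantities such as the trace norm of the Hessian. For a bounded set function that norm can have order $\sqrt n$, as it does for $\operatorname{sign}(\sum_i x_{2i-1}x_{2i})$.

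**Constant-Query Algorithms.** Jain, Koehler, and Mossel (2018) estimate the free energy of dense graphical models from a constant-size sample of vertices, with an additive error that grows with the system. Our error is absolute and the interactions may have any order. The closest techniques come from property testing. Matulef et al. (2010) estimate degree-one Fourier quantities with a dimension-free number of queries. De, Mossel, and Neeman (2019, 2021) test functions on Gaussian space by working implicitly with gradients of a smoothed function at random points. We borrow that idea. What we add is that such gradients nearly span the global mean-field optimizer, and that one table of queries evaluates the ELBO throughout their convex hull.

**Differentiation by Perturbation.** Domke (2010) and Scellier and Bengio (2017) compute implicit gradients by solving a slightly perturbed inference problem. We use their method with a noisy solver.

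## 3 Problem Setup

### 3.1 Mean-Field Inference

Let $n=|V|$ and identify subsets with vectors $x\in\{\pm1\}^n$. The model is $p(x)\propto e^{F(x)}$, and a *call* returns $F(x)$ at one chosen $x$. For $z\in[-1,1]^n$, let $q_z$ be the product distribution with mean $z$. Its inclusion probabilities are $\psi=(1+z)/2$. For a function $G$ on $\{\pm1\}^n$, write $\tilde G(z)=\mathbb E_{q_z}G$ for its multilinear relaxation, and put $f=\tilde F$. Unmarked norms are Euclidean.

Up to the constant $n\log 2$, the ELBO is

$$J(z)=f(z)-I(z),\qquad I(z)=\mathrm{KL}(q_z\|q_0)\ge\tfrac12\|z\|^2 .$$

With $J^*=\max J$, we have

$$\min_z \mathrm{KL}(q_z\|p)=\log\mathbb E_{q_0}e^F-J^*. \tag{1}$$

Since $\nabla I=\operatorname{artanh}$, every maximizer is interior and solves

$$z=T(z):=\tanh(\nabla f(z)). \tag{2}$$

This is the equation $\psi=\sigma(\nabla_\psi\tilde F)$ of Ou et al., written in centered coordinates. For a label $s\in\{\pm1\}^n$ and a fixed point $z^*$, the training loss is $\mathcal L=-\sum_i\log\frac{1+s_iz_i^*}{2}$.

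### 3.2 Challenges

First, $J$ can have many local maxima, so solving Eq. (2) does not locate the best product distribution.

Second, a gradient estimate from $N$ shared calls has error of order $N^{-1/2}$ in each coordinate, and hence $\sqrt{n/N}$ in norm. For $N\ll n$, a Euclidean contraction does not control this error. Passing to $\ell_\infty$ does not help either. For $F(x)=Mx_1\mathrm{Maj}(x_2,\dots,x_n)$, the first row of the Jacobian $\partial T(0)$ has $\ell_1$ norm of order $M\sqrt n$.

## 4 Our Approach

We make one assumption throughout.

**Assumption 4.1.** A number $M$ is known such that $|F(x)|\le M$ for all $x$. Equivalently, $\sup|f|\le M$.

### 4.1 Global ELBO Maximization

We search over product distributions whose logits are convex combinations of the gradients $g_j=\nabla f(c_j)$ at a few random *anchors* $c_j$. These gradients are never computed. We only need the inner products $\langle g_j,y\rangle$ for random sign vectors $y$, and a finite difference supplies them.

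**Algorithm 1** (parameters $R,N,m,\tau$ are set in App. B)

1. Draw $x^1,\dots,x^R$ uniformly from $\{\pm1\}^n$ and set $c_j=(\tanh M)\,x^j$.
2. To form a *sketch*, draw $y^1,\dots,y^N$ uniformly, call $F$ at each, and compute
$$A_{jk}=\big[\hat f(c_j+\tau y^k)-\hat f(c_j)\big]/\tau .$$
Here $\hat f(c)$ is the average of $F$ over $m$ samples from $q_c$.
3. For a probability vector $\alpha\in\mathbb R^R$, a sketch defines probabilities $w_k\propto\exp(\sum_j\alpha_jA_{jk})$ and the *score*
$$\sum_kw_kF(y^k)-\Delta(w),\qquad \Delta(w)=\sum_kw_k\log(Nw_k).$$
4. Form $14R+1$ independent sketches. Among probability vectors with entries in $\frac1R\mathbb Z$, let $\hat\alpha$ maximize the median score. Return that median as $\hat J$.
5. To *sample*, form a new sketch and return $y^k$ with the probability $w_k$ given by $\hat\alpha$.

**Theorem 4.2.** *Let $F$ satisfy Asm. 4.1 with $M\ge1$, and let $0<\epsilon\le1$. Steps 1–4 of Alg. 1, and each run of step 5, make $e^{O(M)}\epsilon^{-O(1)}$ calls, where the implied constants are absolute. With probability at least $4/5$, steps 1–4 determine a vector $z$ such that:*

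1. *$|\hat J-J^*|\le\epsilon$;*
2. *$J(z)\ge J^*-\epsilon$;*
3. *runs of step 5 return independent subsets whose law is within total variation distance $\epsilon$ of $q_z$.*

The proof is in App. B. Under $q_0$, the variable $e^F$ has relative variance at most $e^{2M}$. So Eq. (1) gives an estimate of $\min_z\mathrm{KL}(q_z\|p)$ to within $\epsilon$ at the same cost. Averaging $O(\epsilon^{-2}\log 2n)$ samples gives all coordinates of $z$ to within $O(\epsilon)$.

### 4.2 Optimal Rates for the Fixed Point

Much better rates are available when the iteration contracts.

**Assumption 4.3.** For some known $a\in(\tanh M,1)$ and $\omega<1$, we have $\|\partial T\|_{\mathrm{op}}\le\omega$ on $Q=[-a,a]^n$.

Since $|\partial_if|\le M$, the map $T$ takes values in $Q$. Under Asm. 4.3 it therefore has a unique fixed point $z^*$, which maximizes $J$. By Eq. (5) below, the assumption holds with $a=1/2$ and $\omega=0.95$ when $M=1/2$. It thus covers the regime of Özcan et al. for $n\ge2$. In this subsection and the next, constants may depend on $M$, $a$ and $\omega$.

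Put $\gamma=(1-a^2)/2$, $B=M/\gamma$, $a_0=(a+\tanh M)/2$ and $\varrho=(1+\omega)/2$. Fix a smooth odd function $\phi$ that equals $\tanh$ on $[-M,M]$ and has $|\phi|\le a_0$, $|\phi'|\le1$ and bounded $\phi''$.

**Algorithm 2**

1. A *probe* at $c\in Q$ draws $x\sim q_c$ and calls $F(x)$. Given $x$, it draws independent signs $\xi,v_1,\dots,v_n$ with means
$$\mathbb E\xi=F(x)/M,\qquad \mathbb Ev_i=\gamma\,\frac{x_i-c_i}{1-c_i^2},$$
and returns the vector $y=\xi v$.
2. Start from $\hat z_0=0$. For $k=1,\dots,K$, let $\bar y$ be the average of $N_k=\lceil\varrho^{-2k}\rceil$ independent probes at $\hat z_{k-1}$, and set $\hat z_k=\phi(B\bar y)$.

**Theorem 4.4.** *Under Asms. 4.1 and 4.3, for $0<\epsilon\le1$ there is a $K$ such that Alg. 2 makes $O(\epsilon^{-2})$ calls and its output $\hat z=\hat z_K$ satisfies*

$$\mathbb E\|\tilde G(\hat z)-\tilde G(z^*)\|^2\le\epsilon^2,\qquad \mathbb E\|\hat z-z^*\|_\infty^2\le\epsilon^2\log(2n).$$

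*The first bound holds for every function $G$ from $\{\pm1\}^n$ to the unit ball of a Euclidean space.*

The proof is in App. C. The iterates may stay far from $z^*$ in Euclidean norm. However, their noise is spread almost independently over the coordinates, and a bounded multi-affine map averages it out. This applies in particular to $\nabla f$, so the noise does not propagate.

### 4.3 The Implicit Gradient

Now let $F=F_\theta$ be continuously differentiable in $\theta$, and allow a call to return $\nabla_\theta F_\theta(x)$ as well. We normalize so that $\|\nabla_\theta F_\theta(x)\|\le1$. The gradient $\nabla_\theta\mathcal L$ then has norm $O(\sqrt n)$. This order is attained by $F_\theta(x)=\theta\,\mathrm{Maj}(s\circ x)$ at $\theta=0$, where $\circ$ is the entrywise product.

**Theorem 4.5.** *Under Asms. 4.1 and 4.3, for each fixed integer $r\ge1$ and $0<\epsilon\le1$, there is an estimator $\hat g$ that uses $O(\epsilon^{-2-2/r})$ calls and satisfies $\mathbb E\|\hat g-\nabla_\theta\mathcal L\|^2\le\epsilon^2n$.*

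The proof is in App. D. The estimator runs Alg. 2 a total of $r+1$ times, mixing a small multiple of the label into the iterates. It solves no linear system.

### 4.4 Complexity

Each call comes with $O(n)$ arithmetic, needed to generate its argument. Alg. 2 stores $O(n)$ numbers. Alg. 1 is nonadaptive, since no query depends on an earlier answer. Its step 4 examines up to $4^R$ candidates, a number that is large but independent of $n$. Our proof gives the exponent $20$ for $1/\epsilon$ in Thm. 4.2, and we have not tried to optimize it.

## 5 Lower Bounds

**Theorem 5.1.** *Consider adaptive randomized algorithms that succeed with probability at least $2/3$ on every $F$ satisfying Asm. 4.1. There are absolute constants $c,C>0$ for which the following hold.*

*(a) If $M\ge1$ and $n\ge3M$, estimating $J^*$ to within $1/3$ takes at least $ce^{2M}$ calls.*

*(b) Let $M=1/100$, $\epsilon\le c$ and $n\ge C\log(1/\epsilon)$. Estimating the following to within $\epsilon$ takes at least the stated number of calls.*

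| Target | Calls |
|---|---|
| the coordinate $z_1^*$ | $c\,\epsilon^{-2}$ |
| $z^*$ in $\ell_\infty$ | $c\,\epsilon^{-2}\log n$ |
| $z^*$ in $\ell_2$ | $c\,\epsilon^{-2}n$ |

*The last bound also applies to outputting a vector $z$ with $J(z)\ge J^*-\epsilon^2/4$.*

The proof is in App. E. Thm. 4.4 matches all three rows; for the last, apply it to each coordinate. Part (a) shows that the complexity of global inference at constant accuracy is $e^{\Theta(M)}$. Part (b) shows that Thm. 4.2 cannot return $z$ explicitly.

## 6 Conclusion

For bounded set functions, the optimal ELBO and samples from a near-optimal product distribution cost a number of evaluations that does not depend on the ground set. Under contraction, the same holds for statistics of the fixed point and for the implicit gradient. The optimal exponents of $e^M$ and $1/\epsilon$ in Thm. 4.2 remain open. That theorem also gives no savings for utilities whose range grows linearly with $n$, where additional structure would be needed.

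# Appendix

## A Technical Preliminaries

For $S\subseteq[n]$, write $y^S=\prod_{i\in S}y_i$, and let $\partial_S$ be the mixed derivative in the coordinates of $S$. The following is a form of Parseval's identity for biased product measures (O'Donnell 2014, Ch. 8).

**Lemma A.1.** *Let $G$ be multi-affine, with values in a Euclidean space and $\|G\|\le1$ on $[-b,b]^n$. For $c\in[-b,b]^n$,*

$$\sum_S\|\partial_SG(c)\|^2\prod_{i\in S}(b^2-c_i^2)\le1 .$$

*Proof.* Let $X$ have independent coordinates in $\{\pm b\}$ with mean $c$. The terms of $G(X)=\sum_S\partial_SG(c)(X-c)^S$ are orthogonal in $L^2$, so the sum equals $\mathbb E\|G(X)\|^2$. ∎

Given $a\in(0,1)$, put

$$Q=[-a,a]^n,\qquad\gamma=(1-a^2)/2,\qquad b=\sqrt{1-\gamma},\qquad\Gamma=M/\sqrt\gamma .$$

Call $G$ *regular* if it satisfies the hypothesis of Lemma A.1 with this $b$. Since $b^2-a^2=\gamma$, a regular $G$ obeys

$$\sum_S\gamma^{|S|}\|\partial_SG(c)\|^2\le1\qquad(c\in Q). \tag{3}$$

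By Cauchy–Schwarz, its $k$-th derivative on $Q$ has norm at most $\sqrt{k!}\,\gamma^{-k/2}$ as a multilinear map.

Now apply Lemma A.1 to $f/M$ on the whole cube. With $D=\operatorname{diag}(1-z_i^2)$, this gives

$$\|D^{1/2}\nabla f(z)\|\le M,\qquad\|D^{1/2}\nabla^2f(z)D^{1/2}\|_{\mathrm{op}}\le\sqrt2M . \tag{4}$$

Hence $\|\nabla f\|\le\Gamma$ on $[-b,b]^n$, so that $\nabla f/\Gamma$ is regular. Also,

$$\|\partial T\|_{\mathrm{op}}\le\|\nabla^2f\|_{\mathrm{op}}\le\sqrt2M/(1-a^2)\quad\text{on }Q. \tag{5}$$

## B Proof of Theorem 4.2

In this section $a=\tanh M$, so $1/\gamma$ and $\Gamma$ are $e^{O(M)}$. Put $\delta=\epsilon/10$ and $R=\lceil720\,\Gamma^4e^{7M}\delta^{-2}\rceil$. For a probability vector $\alpha$, define

$$g_j=\nabla f(c_j),\qquad u_\alpha=\sum_j\alpha_jg_j,\qquad z_\alpha=\tanh u_\alpha .$$

All $g_j$ and $u_\alpha$ have norm at most $\Gamma$. Let $\mathcal A$ be the set of candidates in step 4. It has at most $4^R$ elements.

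**Lemma B.1.** *With probability at least $0.9$ over the anchors, some $\alpha\in\mathcal A$ has $J(z_\alpha)\ge J^*-\delta$.*

*Proof.* Let $z^*$ maximize $J$, and put $u^*=\nabla f(z^*)$. By Eq. (2), $z^*=\tanh u^*\in Q$. From $J(z^*)\ge J(0)\ge-M$ we get $I(z^*)\le2M$, and so $\|z^*\|^2\le4M$.

Let $\ell(x)=\prod_i(1+x_iz_i^*/a)\ge0$ be the density of $q_{z^*/a}$ with respect to $q_0$. Since $\nabla f$ is multi-affine and $a^2\ge\tanh^21>4/7$,

$$u^*=\mathbb E_{q_0}[\ell(x)\nabla f(ax)],\qquad\mathbb E_{q_0}\ell=1,\qquad\mathbb E_{q_0}\ell^2\le e^{\|z^*\|^2/a^2}\le e^{7M}.$$

Put $\bar\ell=\frac1R\sum_j\ell(x^j)$, $v=\frac1R\sum_j\ell(x^j)g_j$ and $\eta=\sqrt{20e^{7M}/R}<1$. By Chebyshev's inequality, with probability at least $0.9$ we have both $|\bar\ell-1|\le\eta$ and $\|v-u^*\|\le\Gamma\eta$. On this event $v/\bar\ell$ is a convex combination of the $g_j$, and

$$\|v/\bar\ell-v\|=|1-\bar\ell|\,\|v/\bar\ell\|\le\Gamma\eta .$$

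Next we use Maurey's sampling argument. The average of $R$ independent draws from this convex combination has mean square distance at most $\Gamma^2/R$ from $v/\bar\ell$. Hence some $\alpha\in\mathcal A$ has $\|u_\alpha-u^*\|\le3\Gamma\eta$.

The gradient of $u\mapsto J(\tanh u)$ is $D(\nabla f(z)-u)$, where $z=\tanh u$. By Eq. (4), its norm is at most $M+\Gamma\le2\Gamma$ on the ball $\|u\|\le\Gamma$. This ball contains $u^*$ and $u_\alpha$. Therefore $J^*-J(z_\alpha)\le6\Gamma^2\eta\le\delta$. ∎

**Lemma B.2.** *There are $N,m,1/\tau\le e^{O(M)}\delta^{-O(1)}$ with the following property. Fix the anchors, a probability vector $\alpha$, and a real function $G$ with $|G|\le M$. With probability at least $1-\delta$ over one sketch:*

1. *if $I(z_\alpha)\le4M$, then $|\sum_kw_kG(y^k)-\tilde G(z_\alpha)|\le\delta$ and $|\Delta(w)-I(z_\alpha)|\le\delta$;*
2. *if $I(z_\alpha)>4M$, then $\Delta(w)\ge4M-\delta$.*

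*Proof.* Write $u=u_\alpha$ and $z=z_\alpha$.

*Exact weights.* First consider $w^\circ_k\propto e^{\langle u,y^k\rangle}$, and suppose $I(z)\le4M$. Then $\|z\|^2\le8M$. The density $\ell(y)=\prod_i(1+z_iy_i)$ is proportional to $e^{\langle u,y\rangle}$, and

$$\mathbb E_{q_0}\ell^3=\prod_i(1+3z_i^2)\le e^{24M}.$$

Also $(\ell\log\ell)^2\le1+\ell^3$. So the variables $\ell$, $\ell G$ and $\ell\log\ell$ have second moments $e^{O(M)}$. Their means are $1$, $\tilde G(z)$ and $I(z)$.

Take $N=e^{O(M)}\delta^{-3}$. By Chebyshev's inequality, with probability at least $1-\delta/2$ all three sample means are within $\delta/(100M)$ of their expectations. Writing bars for sample means,

$$\sum_kw^\circ_kG(y^k)=\overline{\ell G}\big/\bar\ell,\qquad\Delta(w^\circ)=\overline{\ell\log\ell}\big/\bar\ell-\log\bar\ell .$$

Thus claim 1 holds for $w^\circ$ with error $\delta/2$.

If $I(z)>4M$, choose $t\in(0,1)$ with $I(\tanh tu)=4M$ and apply the above to $tu$. For weights proportional to $e^{t\langle u,y^k\rangle}$, the derivative of $\Delta$ in $t$ is $t$ times a variance, so $\Delta$ is nondecreasing in $t$. Hence $\Delta(w^\circ)\ge4M-\delta/2$ with the same probability.

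*Accuracy of the table.* Take $\tau\le\gamma\le1-a$, so that $c_j+\tau y\in[-1,1]^n$. We have

$$f(c_j+\tau y)-f(c_j)-\tau\langle g_j,y\rangle=\sum_{|S|\ge2}\tau^{|S|}\partial_Sf(c_j)\,y^S .$$

For uniform $y$, orthogonality and Eq. (3) bound the $L^2$ norm of this sum by $M\tau^2/\gamma$. Adding the Monte Carlo error, $A_{jk}-\langle g_j,y^k\rangle$ has $L^2$ norm at most

$$\zeta=M\tau/\gamma+2M/(\tau\sqrt m).$$

The same bound holds for convex combinations over $j$. So with probability at least $1-\delta/2$,

$$\max_k\Big|\sum_j\alpha_jA_{jk}-\langle u,y^k\rangle\Big|\le\zeta':=\zeta\sqrt{2N/\delta}.$$

*Stability.* If $\zeta'\le1/2$, this event gives $|\log(w_k/w_k^\circ)|\le2\zeta'$ and $|w_k-w_k^\circ|\le4\zeta'w_k^\circ$. Replacing $w^\circ$ by $w$ therefore changes the weighted average of $G$ by at most $4M\zeta'$. It changes $\Delta$ by at most

$$\sum_k|w_k-w_k^\circ|\log\frac1{w_k^\circ}+\sum_kw_k\Big|\log\frac{w_k}{w_k^\circ}\Big|\le4\zeta'\log N+2\zeta' .$$

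Choose $\tau$, and then $m$, so that both changes are at most $\delta/2$. Both $1/\tau$ and $m$ are then $e^{O(M)}\delta^{-O(1)}$. ∎

*Proof of Thm. 4.2.* Condition on the anchors and apply Lemma B.2 with $G=F$. For each $\alpha$, each sketch satisfies its conclusion with probability at least $0.9$. By Hoeffding's inequality and a union bound, a majority of the sketches satisfy it for every $\alpha\in\mathcal A$, except with probability $4^Re^{-0.32(14R+1)}<0.1$. On this event:

- if $I(z_\alpha)\le4M$, the median score is within $2\delta$ of $J(z_\alpha)$;
- otherwise, the median score is at most $-3M+\delta$.

The candidate from Lemma B.1 has $I\le2M+\delta\le4M$. Its median score is thus at least $J^*-3\delta\ge-M-3\delta>-3M+\delta$. So the winner $z=z_{\hat\alpha}$ has $I(z)\le4M$, and

$$|\hat J-J^*|\le3\delta,\qquad J(z)\ge J^*-5\delta .$$

For step 5, condition on steps 1–4 and apply Lemma B.2 to $\hat\alpha$, with $G$ the indicator of any event. The sample falls in that event with probability within $2\delta$ of its probability under $q_z$.

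Each sketch makes at most $N+2mRN$ calls, which gives the stated cost. ∎

## C Proof of Theorem 4.4

From here on, $a$ is the constant of Asm. 4.3.

**Lemma C.1.** *A probe at $c\in Q$ is well defined and has mean $\nabla f(c)/B$. Its density with respect to $q_0$ is at most $2$.*

*Proof.* The prescribed means lie in $[-1,1]$, because $1-c_i^2\ge2\gamma$. The pairs $(x_i,v_i)$ are independent and $\mathbb Ev_i=0$, so $v$ is uniform. Since $y\in\{v,-v\}$, the density bound follows. Finally,

$$\mathbb Ey_i=\frac\gamma M\cdot\frac{\mathbb E[F(x)(x_i-c_i)]}{1-c_i^2}=\frac{\partial_if(c)}B. \qquad ∎$$

The coordinates of a probe are dependent. The next lemma shows, by Lindeberg's replacement method, that this dependence has little effect.

**Lemma C.2.** *Let $y^1,\dots,y^N$ be independent sign vectors whose densities with respect to $q_0$ are at most $2$. Let $\hat z_i=\Phi_i(y_i^1,\dots,y_i^N)\in[-a,a]$, where changing one argument changes $\Phi_i$ by at most $2\lambda$. Then every regular $G$ satisfies*

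$$\mathbb E\|G(\hat z)-G(\mathbb E\hat z)\|^2\le6N\lambda^2/\gamma .$$

*Proof.* Put $\kappa=\lambda^2/\gamma$. The left side is at most $4$, so we may assume $N\kappa\le1$.

Fix all the vectors but one, and call the remaining one $y$. Then $\hat z=c+h\circ y$ with $c\in Q$ and $\|h\|_\infty\le\lambda$. Hence $G(\hat z)=\sum_SG_S\,y^S$, where $G_S=h^S\partial_SG(c)$. By Eq. (3),

$$\sum_{|S|\ge1}\|G_S\|^2\le\kappa,\qquad\sum_{|S|\ge2}\|G_S\|^2\le\kappa^2 .$$

The density bound gives $\mathbb E_y\|G(\hat z)-G_\emptyset\|^2\le2\kappa$. By the Efron–Stein inequality, the variance of $G(\hat z)$ is at most $2N\kappa$.

For the bias, replace $y$ by a vector with independent coordinates and the same mean $\mu$. The density of $y$ differs from $1$ by at most $1$, so Parseval's identity gives $\sum_{S\ne\emptyset}(\mathbb Ey^S)^2\le1$. In particular $\|\mu\|\le1$, and hence $\sum_{|S|\ge2}(\mu^S)^2\le e-2<1$. By Cauchy–Schwarz, the replacement changes $\mathbb EG(\hat z)$ by at most

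$$\Big\|\sum_{|S|\ge2}G_S\,(\mathbb Ey^S-\mu^S)\Big\|\le2\kappa .$$

Replace the $N$ vectors one at a time. At the end, the coordinates of $\hat z$ are independent and their individual laws are unchanged. Since $G$ is multi-affine, its expectation is then $G(\mathbb E\hat z)$. The mean square error is therefore at most $2N\kappa+(2N\kappa)^2\le6N\kappa$. ∎

For use in App. D, we analyze a slightly more general iteration. Let $t_0=a-a_0$ and $0\le t\le t_0/\sqrt n$. Define $T_t=(1-t)T+ts$. This is an $\omega$-contraction of $Q$, and its fixed point $z(t)$ lies in the interior of $Q$. Replace the update in Alg. 2 by

$$\hat z_k=(1-t)\phi(B\bar y)+ts\in Q .$$

Thm. 4.4 is the case $t=0$.

**Lemma C.3.** *One update from $c\in Q$ with $N$ probes gives a vector $\hat z$ such that, for all regular $G$,*

$$\mathbb E\|G(\hat z)-G(T_t(c))\|^2\le C/N,\qquad\mathbb E\|\hat z-T_t(c)\|_\infty^2\le C\log(2n)/N .$$

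*Proof.* We have $T(c)=\phi(\nabla f(c))$, and $\phi$ is $1$-Lipschitz. So the second bound follows from Lemma C.1 and Hoeffding's inequality.

For the first bound, use Lemma C.2 with $\lambda=B/N$. Since $G$ is $\gamma^{-1/2}$-Lipschitz on $Q$, it remains to show that $\|\mathbb E\hat z-T_t(c)\|\le C/\sqrt N$.

Let $\beta(g)$ be the expectation of $\phi(B\bar y_i)$ when $\bar y_i$ averages $N$ independent signs of mean $g/B$. As $\phi$ is odd, $\beta(0)=0$. Differentiating in the mean gives

$$\beta'(g)=\mathbb E\,\phi'(W),\qquad W=B(\Sigma+U)/N .$$

Here $\Sigma$ is a sum of $N-1$ such signs, and $U$ is independent and uniform on $[-1,1]$. Since $\mathbb E(W-g)^2\le2B^2/N$ and $\phi''$ is bounded, we get $|\beta'-\phi'|\le C/\sqrt N$ on $[-B,B]$. Hence

$$|\beta(g)-\phi(g)|\le C|g|/\sqrt N .$$

Apply this with $g=\partial_if(c)$, sum the squares over $i$, and use $\|\nabla f(c)\|\le\Gamma$. ∎

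*Proof of Thm. 4.4.* Define auxiliary points $z_0=0$ and $z_k=T_t(\hat z_{k-1})$. The algorithm never computes them. Conditionally on $\hat z_{k-1}$, apply Lemma C.3 to the regular map $\nabla f/\Gamma$. Since $\tanh$ is $1$-Lipschitz,

$$\mathbb E\|z_{k+1}-T_t(z_k)\|^2\le\mathbb E\|\nabla f(\hat z_k)-\nabla f(z_k)\|^2\le C\varrho^{2k}.$$

So $e_k=(\mathbb E\|z_k-z(t)\|^2)^{1/2}$ satisfies $e_{k+1}\le\omega e_k+C\varrho^k$. Also $e_0=\|z(t)\|\le\Gamma+1$. As $\omega<\varrho$, it follows that $e_K=O(\varrho^K)$.

Apply Lemma C.3 to the last step, and use the Lipschitz bound for $G$ between $z_K$ and $z(t)$. This gives

$$\mathbb E\|G(\hat z_K)-G(z(t))\|^2=O(\varrho^{2K}),\qquad\mathbb E\|\hat z_K-z(t)\|_\infty^2=O(\varrho^{2K}\log2n). \tag{6}$$

The number of calls is $\sum_{k\le K}N_k=O(\varrho^{-2K})$. Choose $K$ so that $\varrho^K$ is a small constant multiple of $\epsilon$. The relaxation of a function with values in a unit ball is regular, so the theorem follows. ∎

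## D Proof of Theorem 4.5

Let $G=\nabla_\theta F_\theta$, so that $\tilde G$ is regular. At $z^*$, write $D=\operatorname{diag}(1-(z_i^*)^2)$ and $H=\nabla^2f$, and let $P$ be the matrix with rows $\partial_i\tilde G(z^*)^\top$. The implicit function theorem gives

$$\partial_\theta z^*=(\mathrm{Id}-DH)^{-1}DP,\qquad z'(0)=(\mathrm{Id}-DH)^{-1}(s-z^*).$$

A direct computation gives $\nabla_z\mathcal L=-D^{-1}(s-z^*)$. Since $D(\mathrm{Id}-HD)^{-1}=(\mathrm{Id}-DH)^{-1}D$, the chain rule yields $\nabla_\theta\mathcal L=-P^\top z'(0)$. Equivalently,

$$\nabla_\theta\mathcal L=-\sqrt n\;\Xi'(0),\qquad\Xi(\nu)=\tilde G\big(z(\nu/\sqrt n)\big),\quad0\le\nu\le t_0 .$$

We claim that the derivatives of $\Xi$ up to order $r+1$ are bounded independently of $n$.

First, each derivative of $T$ on $Q$ is bounded as a multilinear map, independently of $n$. This follows from the chain rule, the regularity of $\nabla f/\Gamma$, the bounded derivatives of $\tanh$, and the inequality $\|u\circ v\|\le\|u\|\|v\|$.

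Next, the curve $z(\nu/\sqrt n)$ solves $z=\Psi(z,\nu)$, where

$$\Psi(z,\nu)=T(z)+\nu\,\frac{s-T(z)}{\sqrt n}.$$

Since $\|s-T(z)\|\le2\sqrt n$, the derivatives of $\Psi$ of positive order are bounded in the same sense. Moreover $\|\partial_z\Psi\|_{\mathrm{op}}\le\omega$. Differentiating the equation $k$ times expresses $(\mathrm{Id}-\partial_z\Psi)$ applied to the $k$-th derivative of the curve in terms of lower derivatives. By induction these derivatives are bounded. The claim follows because $\tilde G$ is regular.

The one-sided difference formula of order $r$ has coefficients $d_0,\dots,d_r$, depending only on $r$, such that

$$\Xi'(0)=h^{-1}\sum_{j=0}^rd_j\,\Xi(jh)+O(h^r).$$

Take $h=t_0\epsilon^{1/r}/r$. To estimate $\Xi(jh)$, run the iteration of App. C with $t=jh/\sqrt n$, and then average $G$ over samples from $q_{\hat z}$. By Eq. (6), $O((\epsilon h)^{-2})$ calls give root mean square error $\epsilon h$. The resulting estimate of $\Xi'(0)$ has root mean square error $O(\epsilon)$. Rescaling $\epsilon$ by a constant completes the proof. ∎

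## E Proof of Theorem 5.1

**(a)** Let $k=\lfloor(2M-1)/\log2\rfloor\le n$. The constant function $F=-M$ has $J^*=-M$. Raise its value to $M$ on a uniformly random subcube that fixes the first $k$ coordinates. The uniform distribution on that subcube shows that now $J^*\ge M-k\log2\ge-M+1$.

An algorithm that makes $N$ calls on the constant function hits the subcube with probability at most $N2^{-k}$. Distinguishing the two cases therefore requires $N\ge2^k/3\ge e^{2M}/(6e)$.

**(b)** Put $\mu=10\epsilon/M\le1$. We use one family $\mathcal W$ of $\pm1$-valued functions for each row:

1. the two functions $\pm x_1$;
2. the $n$ functions $x_j$;
3. the functions $\mathrm{Maj}(w\circ x)$ on $n'$ coordinates, where $n'\in\{n-1,n\}$ is odd and $w$ ranges over a Gilbert–Varshamov code with $e^{\Omega(n)}$ words and distance at least $n'/4$.

For $W\in\mathcal W$, let $v_W=\nabla\tilde W(0)$, which has norm at most $1$. In the third family, the nonzero entries of $v_W$ have magnitude at least $\sqrt{2/(\pi n')}$ and the signs of $w$. So in each family, distinct vectors $v_W$ are at least $1/2$ apart in the error measure of the corresponding row.

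Draw $W$ uniformly. Then draw the values $F(x)\in\{\pm M\}$ independently, with means $M\mu W(x)$. We have

$$\mathbb E\|\nabla f(0)-M\mu v_W\|^2\le M^2n2^{-n}.$$

For $n\ge C\log(1/\epsilon)$, this distance is at most $M\mu/100$ with probability at least $0.99$.

By Eq. (5) with $a=1/10$, the map $T$ is a $\frac1{50}$-contraction. Hence $\|z^*-T(0)\|\le\|T(0)\|/49$. Also $\|T(0)-\nabla f(0)\|\le\|\nabla f(0)\|^3/3$. On the event above, these bounds give

$$\|z^*-M\mu v_W\|\le M\mu/20 .$$

An estimate with error at most $\epsilon=M\mu/10$ then identifies $W$. The algorithm thus identifies $W$ with probability at least $0.66$.

Given $W$ and the past, the answer at a new point has KL divergence at most $\mu^2$ from a fair coin. Repeated calls reveal nothing. So $N$ calls carry at most $N\mu^2$ nats of information about $W$. Fano's inequality gives $N\mu^2=\Omega(\log|\mathcal W|)$, which proves the three rows.

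Finally, Eq. (4) gives

$$-\nabla^2J=D^{-1}-\nabla^2f\succeq(1-\sqrt2M)D^{-1}\succeq\tfrac12\mathrm{Id}.$$

So $J(z)\ge J^*-\epsilon^2/4$ implies $\|z-z^*\|\le\epsilon$, and the last claim follows from the third row. ∎
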